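# Byte Pair Encoding on Strings That Look Random: A Tight Ratio for the First n²/4 Merges

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte Pair Encoding (BPE) builds a vocabulary by repeatedly merging a most frequent adjacent pair. A recent analysis [1] predicts that on a sufficiently long, exactly uniform random string over $n$ letters, BPE splits the alphabet into left and right halves and is nearly optimal for $n^2/4$ merges. We ask how much of this follows from uniform statistics alone. All ratios below are limits as $n\to\infty$.

We first show that on a uniformly random string of length between $\omega(n^2)$ and $cn^2\ln n$, for a small constant $c$, BPE with random tie-breaking does not split the alphabet. With $sn^2$ merges, $0<s\le 1/4$, its approximation ratio is $(1-e^{-2s})/(2s)$, about $0.787$ at $s=1/4$. We then prove a matching lower bound for all pseudorandom strings and all tie-breaking rules. Truly random strings of moderate length are therefore a worst case among strings that look random.

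Finally, we analyze sufficiently long samples from any memoryless source whose letter probabilities are distinct and within a factor $1+1/n$ of each other. There the ratio at $n^2/4$ merges is about $0.874$, however small the bias.

# Chapter 1. Introduction

## 1.1 Motivation

BPE [2, 3] is a standard way to choose the vocabulary of a language model. In the worst case it collects only a fraction $(1-e^{-2})/2\approx0.432$ of the optimal utility [5, 6].

The manuscript [1] proposes uniformly random strings as the opposite extreme. When all pairs are equally frequent, merging $(x,y)$ slightly depresses every pair that ends in $x$ or begins with $y$. BPE avoids those pairs, so each letter becomes left-only or right-only. If the two classes have about the same size, about $n^2/4$ merges go through without interference.

This mechanism relies on frequency differences of relative size $1/n$. A string can look uniform and still carry much larger fluctuations, and even much smaller ones might steer the split. We therefore ask what uniformity guarantees by itself, and answer the question for budgets up to $n^2/4$.

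## 1.2 Preliminaries

Let $\Sigma=\{1,\dots,n\}$, whose elements we call *letters*. Let $S$ be a string of length $L$, and put $\lambda=L/n^2$. A *gap* is the boundary between two consecutive positions of $S$.

A *merge step* selects a pair of symbols and replaces its non-overlapping occurrences, from left to right, by a new symbol. Its *utility* is the number of replacements. Each replacement erases one gap. A position is *free* if it has not been merged. A pair of two distinct letters is *regular*, as is a step that merges such a pair. All other steps are *irregular*.

Limits are as $n\to\infty$ unless stated otherwise. "With high probability" (w.h.p.) means with probability $1-o(1)$. The notation $\tilde O(\cdot)$ hides powers of $\ln n$.

## 1.3 Problem Definition

**BPE and OPT.** BPE always selects a pair of maximum utility. With *random ties* it chooses uniformly among such pairs. With *leftmost ties*, the convention of [1], it chooses the one that occurs first. Let $\mathrm{BPE}(S,m)$ be its total utility after $m$ steps, and let $\mathrm{OPT}(S,m)$ be the largest total utility of at most $m$ steps. We write

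$$U_t=\mathrm{BPE}(S,t),\qquad \theta_t=U_{t+1}-U_t,\qquad \mu_t=1-2U_t/L .$$

The sequence $\theta_t$ is nonincreasing [6, Lemma 2].

**Definition 1.1 (Pseudorandom strings).** Consider a sequence of strings, one for each $n$, with $L\to\infty$. They may contain delimiters in addition to letters. Let $X_0,X_1,\dots$ be independent uniform letters. The sequence is *pseudorandom* if the following hold.

- **(P1)** For each fixed $k$, uniformly over $E_1,\dots,E_k\subseteq\Sigma^2$, the fraction of positions $i$ with $(S_{i+j-1},S_{i+j})\in E_j$ for all $j\le k$ is
$$\Pr[(X_{j-1},X_j)\in E_j\text{ for all }j\le k]+o(1).$$
- **(P2)** Any $n^2$ words of length three have $o(L)$ occurrences in total.

**Lemma 1.2.** If $\lambda\to\infty$ and the letters of $S$ are i.i.d., with all probabilities $(1+o(1))/n$, then $S$ is w.h.p. pseudorandom.

The proof is in Appendix A. On pseudorandom strings the optimum is easy to find.

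**Lemma 1.3.** Let $S$ be pseudorandom. In any sequence of at most $n^2$ merges, the irregular steps have total utility $o(L)$. For fixed $0<s\le1/4$,
$$\mathrm{OPT}(S,\lfloor sn^2\rfloor)=(s+o(1))L.$$

*Proof.* By (P1), all but $o(L)$ gaps lie between two distinct letters. A step that creates a token of length at least three erases only gaps inside occurrences of one word of length three. No gap is erased twice, so (P2) gives the first claim.

By (P1), any $\lfloor sn^2\rfloor$ regular pairs occur $(s+o(1))L$ times in total, which bounds OPT from above. To attain the bound, follow [1, Lemma 4.1]. Halve the alphabet and use only pairs from the first half to the second. Their occurrences never overlap. ∎

## 1.4 Related Work

Zouhar et al. [4] and Kozma and Voderholzer [5] studied BPE as an approximation algorithm. The extended version of [5] gives inputs with ratio approaching $(1-e^{-2})/2$. The manuscript [1] gives this constant as a guarantee for delimited words of length four. Baliga, Xie and Byju [6] prove it for all strings, through the inequality $\theta_t\ge(\mathrm{OPT}(S,m)-2U_t)/m$. In our setting that inequality reads $\theta_t\ge\lambda-2U_t/m-o(\lambda)$. Our lower bound uses the same kind of recurrence, but replaces $m\le n^2/4$ by $n^2$ through a different argument.

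The closest work is Chapter 4 of [1]. It assumes exact uniformity and sufficiently large $L$. Our results do not contradict its prediction, but identify limits of both assumptions.

Avalos and Can [7] study approximate flow equations for BPE in the limit $L\to\infty$, which removes the sampling noise central to our Chapter 2. Pair substitution is known to preserve the first-order Markov property [8], and our Lemma 3.2 is an explicit relative of that fact.

The function $(1-e^{-2s})/2$ comes from Flory's dimer problem [9]; see [10, Section 2.1]. It is the density at time $s$ of the matching obtained by trying the edges of a long path at independent uniform times in $[0,1]$. Following decreasing chains of ranks, as in Lemma 3.1, is standard there.

Chapter 2 also uses block switching, as in Diaconis and Freedman [11], and the approach of Wormald's differential equation method [12]. Definition 1.1 is modeled on quasirandom graphs [13].

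## 1.5 Main Results

**Upper bound.** On uniformly random strings with $\omega(n^2)\le L\le cn^2\ln n$, BPE with random ties w.h.p. collects $\big(\frac{1-e^{-2s}}2+o(1)\big)L$ in $sn^2$ steps, for each fixed $s\le1$ (Theorem 2.1). Greedy selection thus does no better than Flory's blind process.

**Lower bound.** For $s\le1/4$, BPE collects at least this much on every pseudorandom string, under every tie-breaking rule (Theorem 3.6). Hence $(1-e^{-2s})/(2s)$ is the exact worst-case ratio on pseudorandom strings, for both random and leftmost ties (Corollary 2.7). At $s=1/4$ it equals $2-2/\sqrt e\approx0.787$.

**Biased strings.** For a class of memoryless sources with distinct, slowly decreasing letter probabilities, we determine the initial merges of BPE as $L\to\infty$ (Theorem 4.1). Near the uniform distribution, the ratio at $s=1/4$ tends to $(4-2\sqrt2)e^{1/\sqrt2-1}\approx0.874$ (Corollary 4.2).

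# Chapter 2. Upper Bound from Random Strings of Moderate Length

**Theorem 2.1.** There is an absolute constant $c>0$ with the following property. Let $S$ be uniformly random in $\Sigma^L$, where $\lambda\to\infty$ and $\lambda\le c\ln n$, and let BPE use random ties. For each fixed $0<s\le1$, w.h.p.
$$\mathrm{BPE}(S,\lfloor sn^2\rfloor)=\Big(\frac{1-e^{-2s}}2+o(1)\Big)L .$$
If $s<1$, then w.h.p. every letter is also the left letter of $(s+o(1))n$ merged pairs and the right letter of $(s+o(1))n$ merged pairs.

The letters start with relative differences of about $n^{-1/2}$. We show that BPE amplifies these by at most $e^{O(K)}$, where $K$ bounds the pair counts. When $K$ is a small multiple of $\ln n$, this is too little to split the alphabet.

## 2.1 Setup

Let $K=\lfloor\gamma\ln n\rfloor$, where the absolute constant $\gamma>0$ is fixed in Lemma 2.5. Choose $c\le\gamma/2$ so small that $2(e\lambda/K)^{K/2}\le n^{-3}$ for large $n$.

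We analyze the *restricted process*. It selects uniformly among the not yet selected pairs in $\Sigma^2$ of maximum utility, and runs for $n^2$ steps. Until the end of Lemma 2.6, the symbols $U_t,\theta_t,\mu_t$ refer to this process.

Call $(x,y)$ *exceptional* if $x=y$, or if $xxy$ or $xyy$ occurs in $S$. Call it *ordinary* otherwise. After $t$ steps, let

- $Q_t(x)$ be the number of free occurrences of $x$;
- $R_t(x,k)$ be the number of unselected ordinary pairs $(x,y)$ with exactly $k$ current occurrences;
- $C_t(x,k)$ be the same number for pairs $(w,x)$;
- $M_t$ be the number of pairs among which the next step chooses.

The average of $Q_t(x)$ over $x$ is $\lambda n\mu_t$. Let $f_0$ be the Poisson($\lambda$) distribution conditioned to be at most $K$.

**Lemma 2.2.** W.h.p. the following hold.

1. Every pair occurs at most $K$ times.
2. Every letter belongs to $\tilde O(1)$ exceptional pairs.
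3. For all $x$ and $k$, we have $Q_0(x)=\lambda n+\tilde O(\sqrt n)$, and both $R_0(x,k)$ and $C_0(x,k)$ equal $nf_0(k)+\tilde O(\sqrt n)$.
4. No word of length three has four disjoint occurrences.

The proof is in Appendix A. Let $\mathcal F_t$ record the exceptional pairs, the first $t$ selections, and all letter counts, letter-pair counts and letter-pair utilities up to time $t$. Properties 1–3 are determined by $\mathcal F_0$, and we assume them. Property 4 is used only at the end.

The utility of a pair of letters never increases. So $\theta_t$ takes at most $K+1$ values, and $M_t$ strictly decreases while $\theta_t$ is constant. Therefore
$$\sum_t 1/M_t\le(K+1)(1+2\ln n)=\tilde O(1).\tag{1}$$

Let $T$ be the first time at which some $Q_t(x)<\lambda n/20$, or $n^2$ if there is no such time.

## 2.2 One Step of BPE

**Lemma 2.3.** Condition on $\mathcal F_t$ with $t<T$, and let $(x,y)$ be an unselected ordinary pair with $k$ occurrences. Put
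$$h_t(x,y)=\frac{\theta_t}{M_t}\left(\frac{C_t(x,\theta_t)}{Q_t(x)}+\frac{R_t(y,\theta_t)}{Q_t(y)}\right).$$
With probability $k\,h_t(x,y)+\tilde O(1/(nM_t))$, the next step selects another pair and destroys exactly one occurrence of $(x,y)$. With probability $\tilde O(1/(nM_t))$, it selects another pair and destroys more than one.

*Proof.* We drop the subscript $t$. Call a free $x$ *isolated* if neither of its neighbors in $S$ is $x$. There are $r=Q(x)-O(K)$ of these. Every occurrence of an ordinary pair containing $x$ uses one. Cut the current string at them:
$$W_0\,x\,W_1\,x\cdots x\,W_r .$$

Permute $W_1,\dots,W_{r-1}$ and expand all tokens, obtaining a string $S'$. We claim that the first $t$ selections act on each block of $S'$ exactly as in $S$. Runs of two or more equal letters lie inside blocks, and each block meets a cut letter at the same ends as before. If a step merged a block end with a cut letter in $S'$, it would have done so in $S$, where the cut letters stayed free. The claim follows by induction on the steps.

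Thus $S'$ gives the same counts, utilities and selection probabilities, and has the same cut letters. It also has the same exceptional pairs, since only words of length three centered at a cut letter change. Consequently, given $\mathcal F_t$, the two end blocks and the multiset of inner blocks, the order of the inner blocks is uniform.

Treat $W_r\#W_0$ as one block, where $\#$ is a marker. We then have $r$ blocks in a uniform cyclic order. A given block follows a given other block with probability $1/(r-1)$. Two distinct adjacencies both hold with probability at most $1/((r-1)(r-2))$.

For each candidate $(w,x)$ for the next step, let $Z_w$ count the occurrences of $wxy$ at free positions. Exactly $k$ blocks begin with a free $y$. At most $\theta$ blocks end with a free $w$, and exactly $\theta$ do if $(w,x)$ is ordinary. A block can follow any block but itself, so
$$\sum_w\mathbb E Z_w=\frac{k\,(\theta\, C(x,\theta)+\tilde O(1))}{r-1}=\frac{k\theta\, C(x,\theta)}{Q(x)}+\tilde O(1/n),$$
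$$\sum_w\mathbb E[Z_w(Z_w-1)]\le\frac{nK^4}{(r-1)(r-2)}=\tilde O(1/n).$$
Hence $\sum_w\Pr[Z_w=1]=k\theta\, C(x,\theta)/Q(x)+\tilde O(1/n)$ and $\sum_w\Pr[Z_w\ge2]=\tilde O(1/n)$.

Cutting at $y$ gives the same estimates for candidates $(y,v)$. No other selection, apart from $(x,y)$ itself, affects $(x,y)$. The only candidate of both kinds is $(y,x)$, and it destroys an occurrence with probability $\tilde O(1/n)$. Each candidate is selected with probability $1/M$, independently of the string given $\mathcal F_t$. ∎

Put $\kappa_t=1/(M_t+3)$. Let $H_t(x,k)$ be the sum of $k\,h_t(x,y)$ over the pairs counted by $R_t(x,k)$.

**Lemma 2.4.** W.h.p., for all $t\le T$, all $x$ and all $0\le k\le K$,
$$R_t(x,k)=nf_0(k)+\sum_{j<t}\Big(H_j(x,k+1)-H_j(x,k)-\kappa_j\mathbf 1_{k\ge\theta_j}R_j(x,k)\Big)+\tilde O(\sqrt n),$$
$$Q_t(x)=\lambda n-\sum_{j<t}\frac{\theta_j}{M_j}\big(R_j(x,\theta_j)+C_j(x,\theta_j)\big)+\tilde O(\sqrt n).$$
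The analogue of the first equation holds for $C_t$.

*Proof.* By Lemma 2.3 and Property 2, the $j$-th term of each equation is the conditional expected change in step $j+1$, up to $\tilde O(1/M_j)$. Here we use that $R_j(x,k)=0$ for $k>\theta_j$ and that $R_j(x,\theta_j)\le M_j$. By (1), these errors sum to $\tilde O(1)$.

Consider three nondecreasing processes: the number of pairs that have entered the class counted by $R(x,k)$, the number that have left it, and $Q_0(x)-Q_t(x)$. Each has increments at most $\beta=2K+1$ and total at most $V=2Kn$. Subtract from each the sum of its conditional expected increments, obtaining a martingale.

Until this martingale moves by $u=\sqrt{\beta V}\ln n$, the subtracted sum is at most $3V$, so the predictable variance is at most $3\beta V$. Freedman's inequality (Appendix A) bounds the probability of such a move by $e^{-\Omega(\ln^2n)}$. A union bound and Property 3 finish the proof. ∎

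## 2.3 All Letters Evolve Alike

Fix an outcome satisfying Lemma 2.4. For $t<T$, put $h_t=2\theta_t/(L\mu_t)$. Then $\mu_{t+1}=(1-h_t)\mu_t$. Since $\mu_t\ge1/20$, we have $h_t=\tilde O(n^{-2})$ and $\sum_t h_t\le20$.

Define a reference profile on $\{0,\dots,K\}$, with $f_t(K+1)=0$, by
$$f_{t+1}(k)=\big(1-kh_t-\kappa_t\mathbf 1_{k\ge\theta_t}\big)f_t(k)+(k+1)h_t\,f_t(k+1).$$
Write this as $f_{t+1}=P_tf_t$. The matrix $P_t$ is nonnegative, its column sums are at most $1$, and its diagonal entries are at least $1/2$. Moreover,
$$(k+1)f_t(k+1)\le\lambda f_t(k).\tag{2}$$
Indeed, (2) says that $u_k=k!f_t(k)/\lambda^k$ is nonincreasing in $k$. This holds at $t=0$. The update $u_k\mapsto(1-kh_t-\kappa_t\mathbf 1_{k\ge\theta_t})u_k+\lambda h_tu_{k+1}$ preserves it.

**Lemma 2.5.** If $\gamma$ is a sufficiently small absolute constant, then for all $t\le T$, $x$ and $k$, both $R_t(x,k)/n$ and $C_t(x,k)/n$ are within $2n^{-0.3}$ of $f_t(k)$. Also, $Q_t(x)/(\lambda n)$ is within $n^{-0.3}$ of $\mu_t$.

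*Proof.* Let $A$ be a large absolute constant, and set $\gamma=1/(10A)$. Constants in $O(\cdot)$ below do not depend on $A$. Put $\eta=n^{-0.4}$ and
$$\varepsilon_0=\eta,\qquad g_t=\frac{\theta_t}{\lambda}\Big(\frac{\varepsilon_t}{n^2}+\frac{\eta}{M_t}\Big),\qquad\varepsilon_{t+1}=\varepsilon_t+AKg_t .$$
Since $\sum_t\theta_t/(\lambda n^2)\le1/2$, estimate (1) gives
$$AK\sum_{j<t}g_j\le\varepsilon_t\le e^{AK/2}\,\tilde O(\eta)\le n^{-0.3}.\tag{3}$$
We prove by induction on $t$ that
$$|R_t(x,k)/n-f_t(k)|\le\varepsilon_tf_t(k)+\eta,\qquad|Q_t(x)-\lambda n\mu_t|\le\varepsilon_t\lambda n,$$
and likewise for $C_t$. Assume this at all times $j<t$.

*Rates.* We have $M_j\ge\sum_xR_j(x,\theta_j)\ge n^2(f_j(\theta_j)/2-\eta)$. So every $R_j(x,\theta_j)$ and $C_j(x,\theta_j)$ is within $O(\varepsilon_jM_j/n+\eta n)$ of $nf_j(\theta_j)$. Their averages over $x$ are $M_j/n-\tilde O(1)$. Thus
$$\frac{\theta_jR_j(x,\theta_j)}{M_j}=\frac{\theta_j}{n}+O(\lambda ng_j),\tag{4}$$
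and likewise for $C_j$. Using $Q_j(x)\ge\lambda n/20$ and the hypothesis on $Q_j$, we obtain
$$h_j(x,y)=h_j+O(g_j).\tag{5}$$

*Free letters.* We have $\lambda n\mu_t=\lambda n-\sum_{j<t}2\theta_j/n$. By Lemma 2.4 and (4), $Q_t(x)$ differs from this by $\tilde O(\sqrt n)+O(\lambda n\sum_{j<t}g_j)$, which is at most $\varepsilon_t\lambda n$.

*Profiles.* Fix $x$ and let $\rho_j=R_j(x,\cdot)/n$. By Lemma 2.4 and (5), for $i\le t$,
$$\rho_i=f_0+\sum_{j<i}\big((P_j-I)\rho_j+w_j\big)+\xi_i,\qquad\|\xi_i\|_1=\tilde O(n^{-1/2}),$$
where $|w_j(k)|\le O(g_j)\big(k\rho_j(k)+(k+1)\rho_j(k+1)\big)$. Use $\rho_j\le2f_j+\eta$, inequality (2), $\lambda\le K$ and $f_j\le2f_{j+1}$. For large $A$ these give
$$|w_j(k)|\le AKg_j\big(f_{j+1}(k)+\eta\big).\tag{6}$$
The vector $e_i=\rho_i-f_i-\xi_i$ satisfies $e_0=0$ and $e_{j+1}=P_je_j+(P_j-I)\xi_j+w_j$. Therefore
$$\rho_t-f_t=\xi_t+\sum_{j<t}P_{t-1}\cdots P_{j+1}\big((P_j-I)\xi_j+w_j\big).$$

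The product of matrices is nonnegative and maps $f_{j+1}$ to $f_t$. So the first term of (6) contributes at most $\varepsilon_tf_t(k)$ to coordinate $k$.

The product also does not increase the $\ell_1$ norm. By (3), the second term of (6) contributes at most $(K+1)\eta n^{-0.3}$. The $\xi$ terms contribute $\tilde O(n^{-1/2})$, because $\sum_j\|P_j-I\|_1\le\sum_j(2Kh_j+\kappa_j)=\tilde O(1)$. These last two contributions sum to less than $\eta$. The argument for $C_t$ is symmetric. ∎

## 2.4 Utility of BPE

By Lemma 1.2 we may also assume (P1).

**Lemma 2.6.** We have $T=n^2$, and $\mu_t=e^{-2t/n^2}+o(1)$ uniformly in $t$. For each small fixed $\delta>0$ and large $n$,
$$|\theta_t-\lambda\mu_t|\le5\delta\lambda\qquad\text{whenever }\delta n^2\le t\le(1-\delta)n^2.\tag{7}$$

*Proof.* Regard $h_t,\theta_t,\kappa_t$ as fixed numbers, and run an auxiliary chain with $Y_0\sim f_0$. From state $k$ at time $t<T$, it moves to $k-1$ with probability $kh_t$. With probability $\kappa_t\mathbf 1_{k\ge\theta_t}$ it stays and receives a mark. Otherwise it simply stays.

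Then $f_t(k)$ is the probability of being at $k$ and unmarked at time $t$. By Lemma 2.5 and Property 2,
$$\sum_kf_t(k)=1-t/n^2+o(1).\tag{8}$$

The sequence $Y_t/\mu_t$ is a martingale, and $\mu_t\ge1/21$ for $t\le T$. Its increments have conditional variance $O(h_tY_t)$, so $\mathbb E(Y_T/\mu_T-\lambda)^2=O(\lambda)$. By Doob's inequality, with probability $1-o(1)$,
$$|Y_t-\lambda\mu_t|\le\lambda^{3/4}\quad\text{for all }t\le T.\tag{9}$$

Let $t<T$ lie in the range of (7), and suppose $\theta_t<\lambda(\mu_t-\delta)$. Then $f_t$ has mass $o(1)$ on $k\le\theta_t$, by (9). It has mass $o(1)$ on $k>\theta_t$ by Lemma 2.5, since $R_t(x,k)=0$ there. This contradicts (8).

For the other direction, (8) shows that the chain is first marked during the $\lfloor\delta n^2\rfloor$ steps before $t$ with probability $\delta-o(1)$. By (9), some time $j$ in this interval has $\theta_j\le\lambda\mu_j+\lambda^{3/4}\le2\lambda$. Utilities are nonincreasing, so $\mu_j-\mu_t\le4\delta$ and $\theta_t\le\theta_j\le\lambda(\mu_t+5\delta)$. This proves (7) for $t<T$.

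By (P1), the steps outside the range of (7) have total utility $O(\delta L)$. Hence $\mu_{t+1}=(1-2/n^2)\mu_t$, up to errors whose absolute values sum to $O(\delta)$. Since $\delta$ is arbitrary, $\mu_t=e^{-2t/n^2}+o(1)$ for $t\le T$.

Finally, Lemma 2.5 gives $Q_T(x)\ge(e^{-2}-o(1))\lambda n>\lambda n/20$ for all $x$. So $T=n^2$. ∎

*Proof of Theorem 2.1.* Let $s<1$. By Lemma 2.6 and monotonicity, $\theta_t\ge4$ for all $t\le sn^2$. By Property 4, every pair involving a merged token has utility at most $3$. So the restricted process coincides with BPE during these steps, and Lemma 2.6 gives the total utility.

The number of merged pairs with left letter $x$ is $n-\sum_kR_t(x,k)-\tilde O(1)$. By Lemma 2.5 and (8), this is $(s+o(1))n$ at $t=\lfloor sn^2\rfloor$. The same holds on the right.

The case $s=1$ follows by letting $s\uparrow1$, since the utilities of BPE are nonnegative and nonincreasing. ∎

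## 2.5 Approximation Ratio

**Corollary 2.7.** Fix $0<s\le1/4$ and $m=\lfloor sn^2\rfloor$. In the setting of Theorem 2.1, w.h.p.
$$\frac{\mathrm{BPE}(S,m)}{\mathrm{OPT}(S,m)}=\frac{1-e^{-2s}}{2s}+o(1).$$
There are also pseudorandom strings on which BPE with leftmost ties has this ratio.

*Proof.* The first claim follows from Theorem 2.1 and Lemmas 1.2 and 1.3.

For the second, fix a typical string and a typical run on it. Prepend all $n^2$ pairs of letters, each followed by its own delimiter. List the $m$ merged pairs first, in the order of the run. This adds $3n^2=o(L)$ symbols, so the string stays pseudorandom.

The utility of every unselected pair of letters rises by exactly one, and all other pairs have utility at most $3$. At each step, the pair chosen by the old run still has maximum utility, and it now occurs before every competitor. So BPE with leftmost ties repeats the run, gaining only $m=o(L)$ extra utility. ∎

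# Chapter 3. Lower Bound on Pseudorandom Strings

In Chapter 2 the best available merge had utility about $\lambda\mu_t$. We now show that on a pseudorandom string it cannot be appreciably smaller while $\mu_t$ stays above $0.6$. We first express the pair counts in product form, and then prove an inequality about such products.

## 3.1 Which Positions Stay Free

Let $\pi$ be a list of distinct regular pairs. The *rank* of a gap is the index in $\pi$ of the pair around it, or $\infty$ if that pair is unlisted. The *left descent* of a position is the maximal run of gaps, read leftward from the position, whose ranks are finite and strictly decreasing. It may be empty. The *right descent* is defined symmetrically.

**Lemma 3.1.** Perform the merges of $\pi$ in order, possibly interleaved with irregular steps. Suppose no irregular step erases a gap in a descent of position $i$, or the first gap beyond either descent. Then $i$ stays free if and only if both descents have even length.

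*Proof.* Let $g_1,\dots,g_\ell$ be the left descent, with $g_1$ next to $i$. If $\ell=0$, the gap to the left of $i$ is never erased. Let $\ell\ge1$.

Adjacent gaps cannot have the same finite rank, so the gap beyond $g_\ell$, if any, has larger rank. Hence $g_\ell,g_{\ell-1},\dots,g_2$ are alternately erased and kept, starting with erased. When the turn of $g_1$ comes, position $i-1$ is free exactly if $\ell$ is odd.

So if $\ell$ is odd, position $i$ is merged at that turn or earlier. If $\ell$ is even, $g_1$ is never erased. The same holds on the right. ∎

Now consider a two-sided infinite i.i.d. string with letter probabilities $p_x$. Given that a position holds $x$, let $a_x$ be the probability that its left descent has even length. Let $b_x$ be the same probability for the right descent.

**Lemma 3.2.** After the merges of $\pi$, the following hold.

1. A given set of $j\ge1$ consecutive positions holds free copies of $x$ with probability $p_x^ja_xb_x$.
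2. If $(x,y)\notin\pi$, two given consecutive positions hold a free $x$ and a free $y$ with probability $p_xp_ya_xb_y$.
3. Appending a regular pair $(x,y)$ to $\pi$ lowers $a_y$ by $p_xa_x$, lowers $b_x$ by $p_yb_y$, and changes no other value.

*Proof.* In parts 1 and 2 the inner gaps have infinite rank, and the two outer descents are independent. Apply Lemma 3.1.

In part 3 the new pair has the largest finite rank, so it can only be the first gap of a descent. The left descent of a $y$ preceded by $x$ was empty. It now has odd length exactly when the left descent of that $x$ has even length. The change in $b_x$ is symmetric. ∎

For the rest of this chapter, take $p_x=1/n$. Appending $(x,y)$ lowers each of $a_xb_x$ and $a_yb_y$ by $a_xb_y/n$. All values only decrease, so the final values satisfy
$$1-a_zb_z\ \ge\ \frac1n\sum_{(x,y)\in\pi,\ z\in\{x,y\}}a_xb_y\qquad\text{for every letter }z.\tag{10}$$

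## 3.2 Transfer to Pseudorandom Strings

**Lemma 3.3.** Let $S$ be pseudorandom and $t\le n^2$. Let $\pi$ list the regular pairs merged in the first $t$ steps of BPE, and let $N_t(x,y)$ be the current number of occurrences of $(x,y)$. Uniformly in the run, in $t$, and in sets $E$ of unlisted regular pairs,
$$\mu_t=\frac1n\sum_za_zb_z+o(1),\qquad\sum_{(x,y)\in E}N_t(x,y)=\lambda\sum_{(x,y)\in E}a_xb_y+o(L).$$

*Proof.* Fix integers $k$ and $J$. For each letter, sort the listed pairs containing it by rank, and cut them into $J$ consecutive groups of size at most $\lceil2n/J\rceil$. Label a listed pair by its group numbers at its left and right letters. Label an unlisted pair by whether it lies in $E$. There are at most $J^2+2$ labels.

A *window* is a run of $2k+1$ gaps. By (P1), the labels of a random window of $S$ have the same distribution as in a uniform string, up to $o(1)$ in total variation.

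Call a window *clear* if two conditions hold. No two consecutive listed pairs have the same group number at their common letter, and no $k$ consecutive gaps have finite monotone ranks. The labels determine whether a window is clear. In a clear window, they also determine the descents of the two central positions.

In a uniform string, alternate gaps have i.i.d. ranks. So a window fails to be clear with probability at most
$$2k\Big(\frac2J+\frac1n\Big)+\frac{2(k+2)}{\lceil k/2\rceil!}.$$

By Lemma 1.3, only $o(L)$ windows of $S$ contain a gap erased by an irregular step. In every other clear window, Lemma 3.1 determines from the labels which central positions are free. By Lemma 1.3 again, $S$ has $L\mu_t+o(L)$ free positions.

Both claims now follow from Lemma 3.2 on letting $n\to\infty$, then $J\to\infty$, and then $k\to\infty$. ∎

## 3.3 A Good Merge Is Always Available

Suppose the best available utility is about $\varphi\lambda$. Then nearly all pairs with $a_xb_y>\varphi$ have already been merged, and (10) limits how many of them can contain any one letter. The next lemma turns this limit into a bound on $\mu_t$.

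**Lemma 3.4.** Let $0.6\le\varphi\le1$ and $a,b\in[0,1]^\Sigma$. Put
$$d(z)=\frac{|\{y:a_zb_y>\varphi\}|+|\{x:a_xb_z>\varphi\}|}{n}.$$
If $\varphi\,d(z)\le1.01-a_zb_z$ for all $z$ outside a set $B$, then $\sum_za_zb_z\le\varphi n+|B|$.

*Proof.* For $u\in[\varphi,1]$, define
$$X_u=\{z:a_z>u\},\qquad Y_u=\{z:b_z>\varphi/u\},\qquad Z_u=\Sigma\setminus(X_u\cup Y_u).$$

If $a_zb_z>\varphi$, then $z$ is never in $Z_u$. It lies in $X_u\cap Y_u$ for $u\in(\varphi/b_z,a_z)$, an interval of length at least $a_zb_z-\varphi$.

If $a_zb_z\le\varphi$, then $z\in Z_u$ only for $a_z\le u\le\min(1,\varphi/b_z)$. This interval has length at most $(\varphi-a_zb_z)/\varphi$. Indeed, for $b_z\ge\varphi$ the length is $(\varphi-a_zb_z)/b_z$. For $b_z<\varphi$ it is $1-a_z\le1-a_zb_z/\varphi$.

Summing over $z$ gives
$$\sum_z(a_zb_z-\varphi)\le|B|+\int_\varphi^1\Big(|(X_u\cap Y_u)\setminus B|-\varphi|Z_u|\Big)\,du .$$

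It remains to show that the integrand is never positive. We may assume that some $z\notin B$ lies in $X_u\cap Y_u$. Then $a_zb_y>\varphi$ for all $y\in Y_u$, and $a_xb_z>\varphi$ for all $x\in X_u$. In particular $a_zb_z>\varphi$, so
$$\sigma:=\frac{|X_u|+|Y_u|}{n}\le d(z)\le\frac{1.01-\varphi}{\varphi}<0.7 .$$
Put $\alpha=|X_u\cap Y_u|/n\le\sigma/2$. The integrand divided by $n$ is at most
$$\alpha-0.6(1-\sigma+\alpha)\le0.8\sigma-0.6<0.\qquad∎$$

**Lemma 3.5.** On a pseudorandom string, uniformly in the run and in $t\le n^2$,
$$\mu_t\le\max(\theta_t/\lambda,\ 0.6)+o(1).$$

*Proof.* Fix $\varepsilon>0$ and put $\varphi=\max(\theta_t/\lambda+\varepsilon,\,0.6)$. We show that $\mu_t\le\varphi+o(1)$, and may assume $\varphi\le1$.

Let $E$ be the set of unlisted regular pairs with $a_xb_y>\varphi$. Each has at most $\theta_t$ occurrences. Lemma 3.3 gives $\lambda\varphi|E|\le\theta_t|E|+o(L)$, so $|E|=o(n^2)$.

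Let $B$ be the set of letters that belong to more than $n/200$ pairs of $E$. Then $|B|=o(n)$. For $z\notin B$, all but at most $n/200+2$ of the pairs counted by $d(z)$ are listed. By (10), $\varphi\,d(z)\le1.01-a_zb_z$ for large $n$. Lemmas 3.3 and 3.4 now give $\mu_t\le\varphi+o(1)$. ∎

**Theorem 3.6.** Let $S$ be pseudorandom, fix $0<s\le1/4$, and put $m=\lfloor sn^2\rfloor$. Under every tie-breaking rule,
$$\mathrm{BPE}(S,m)\ge\Big(\frac{1-e^{-2s}}{2s}-o(1)\Big)\mathrm{OPT}(S,m).$$

*Proof.* By Lemma 1.3, it suffices to show that $\mu_m\le e^{-2s}+o(1)$. Since $e^{-2s}\ge e^{-1/2}>0.606$, we may assume that $\mu_t>0.606$ for all $t\le m$. Lemma 3.5 then gives $\theta_t\ge\lambda\mu_t-o(\lambda)$. Hence
$$\mu_{t+1}=\mu_t-\frac{2\theta_t}{L}\le\Big(1-\frac2{n^2}\Big)\mu_t+o(n^{-2}).$$
Iterating $m$ times from $\mu_0=1$ proves the claim. ∎

# Chapter 4. Tokenizing a Slightly Biased String

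The loss in Chapter 2 occurs on strings of moderate length. We now show that a constant loss also occurs on arbitrarily long strings, once the letter probabilities are slightly unequal.

## 4.1 Graph Structure of BPE

Call a distribution $p_1>p_2>\dots>p_n>0$ *gently sloped* if $1/p_{x+1}-1/p_x<1$ for all $x<n$. This condition says that $p_{x+1}>p_x/(1+p_x)$, and it implies $p_{x+1}>p_x(1-p_x)$.

Every distribution with distinct probabilities and $p_1/p_n\le1+1/n$ is gently sloped, since then $1/p_n-1/p_1\le1/(np_1)<1$.

Put $D_j=\prod_{l\le j}(1-p_l)$. Give each set $\{x,y\}$ with $x<y$ the weight
$$v(x,y)=p_xp_yD_{x-1}.$$
This weight is strictly decreasing in each argument. Let $v_1\ge v_2\ge\cdots$ be the $\binom n2$ weights in sorted order.

**Theorem 4.1.** Fix a gently sloped distribution and $m\le\binom n2$ with $v_m>p_1^2e^{p_1-1}$. Let $S$ be an i.i.d. sample of length $L\to\infty$. With probability tending to one, the following hold under every tie-breaking rule.

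1. The first $m$ merges are regular, and their underlying sets are distinct, with weights $v_1,\dots,v_m$ in this order.
2. Each letter is on the same side in all of these merges that join it to a rarer letter.
3. $\mathrm{BPE}(S,m)=(v_1+\dots+v_m+o(1))L$.

Thus the merge graph is a union of stars. Each star is centered at one letter, and its edges point all outward or all inward.

*Proof.* After a fixed list $\pi$ of regular merges, the utility of a pair divided by $L$ converges in probability. Call the limit its *value*.

By Lemma 3.2 and the law of large numbers, an unlisted regular pair $(x,y)$ has value $p_xp_ya_xb_y$. A maximal run of $j$ free copies of $x$ contributes $\lfloor j/2\rfloor=\sum_{i=2}^j(-1)^i(j-i+1)$ to the utility of $(x,x)$. So that pair has value
$$\sum_{i\ge2}(-1)^ip_x^ia_xb_x=\frac{p_x^2a_xb_x}{1+p_x}.$$
A pair involving a merged token has value at most $p_1^3\le p_1^2e^{p_1-1}<v_m$. There are finitely many lists. So, with probability tending to one, BPE selects a pair of maximum value after every list of regular merges.

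Suppose parts 1 and 2 hold for the first $t<m$ merges. Call their underlying sets *used*, and put $v^*=v_{t+1}$. By the monotonicity of $v$, each letter $y$ is joined first to $1,2,\dots,j(y)$ in this order, for some $j(y)<y$. Only after $j(y)=y-1$ can it be joined to $y+1,y+2,\dots$, again in order. Once that starts, call $y$ a *left center* or a *right center*, according to its side in those merges.

Let $A_j$ be the product of $1-p_l$ over left centers $l\le j$, and let $B_j$ be the product over right centers. Then $A_jB_j=D_j$ whenever $1,\dots,j$ are centers. Applying Lemma 3.2(3) along the list gives:

- if $y$ is not a center, then $a_y=A_{j(y)}$ and $b_y=B_{j(y)}$;
- if $x$ is a left center joined to $x+1,\dots,k$, then $a_x=A_{x-1}$ and $b_x=B_{x-1}\big(1-\sum_{x<z\le k}p_z\big)$.

Right centers are symmetric. We now compare every unlisted pair of letters with $v^*$.

*Case 1: the pair has an unused underlying set $\{x,y\}$, with $x<y$.* Put $j=j(y)$. Then $j<x$ and $j(x)\ge j$. So both letters have $a\le A_j$ and $b\le B_j$. Either orientation has value at most
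$$p_xp_yD_j\le v(j+1,y)\le v^*.$$
Equality requires $x=j+1$ and $v(x,y)=v^*$. Conversely, every unused set of weight $v^*$ has $x=j+1$. For such a set, both orientations have value $v^*$ if $x$ is not yet a center. If $x$ is a center, the orientation that keeps its side has value $v^*$, and the other has smaller value.

*Case 2: the pair reverses a listed pair, or is $(x,x)$ for a center $x$.* By symmetry, let it be $(y,x)$, where $x$ is a left center joined to $x+1,\dots,k$ and $x\le y\le k$. We have $a_y\le A_{x-1}$ and $p_x/(1+p_x)<p_{x+1}$. So the value is at most
$$p_xp_{x+1}D_{x-1}\Big(1-\sum_{x<z\le k}p_z\Big).$$
If $k<n$, then
$$\frac{p_{k+1}}{p_{x+1}}>\prod_{x<z\le k}(1-p_z)\ge1-\sum_{x<z\le k}p_z,$$
so the value is less than $v(x,k+1)\le v^*$. If $k=n$, put $u=p_1+\dots+p_x$. The value is then at most $p_1^2ue^{p_1-u}\le p_1^2e^{p_1-1}<v^*$.

*Case 3: the pair is $(x,x)$, and $x$ is not a center.* Its value is $p_x^2D_{j(x)}/(1+p_x)$. If $j(x)<x-1$, this is less than $v(j(x)+1,x)\le v^*$. If $j(x)=x-1$, then $x<n$ because some set is unused, and the value is less than $v(x,x+1)\le v^*$.

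So every pair of maximum value has value $v_{t+1}$ and preserves parts 1 and 2. Induction proves all three parts. ∎

## 4.2 Approximation Ratio

**Corollary 4.2.** For each $n$, take a gently sloped distribution, with $p_1/p_n\to1$. Let $S$ be an i.i.d. sample whose length is sufficiently large in terms of that distribution. Fix $0<s\le1/4$, and put $m=\lfloor sn^2\rfloor$ and $\tau=1-\sqrt{1-2s}$. Under every tie-breaking rule, w.h.p.
$$\frac{\mathrm{BPE}(S,m)}{\mathrm{OPT}(S,m)}=\frac{\tau e^{-\tau}}{s}+o(1).$$
At $s=1/4$ the limit is $(4-2\sqrt2)e^{1/\sqrt2-1}\approx0.874$.

*Proof.* Uniformly in $x<y$, we have $n^2v(x,y)=e^{-x/n}+o(1)$. There are $n-x$ sets with smaller element $x$, and $\tau-\tau^2/2=s$. Hence $n^2v_m\to e^{-\tau}>e^{-1}$, so Theorem 4.1 applies for large $n$. Moreover,
$$v_1+\dots+v_m\to\int_0^\tau(1-u)e^{-u}\,du=\tau e^{-\tau}.$$
Taking also $L\ge n^3$, Lemmas 1.2 and 1.3 give $\mathrm{OPT}(S,m)=(s+o(1))L$. ∎

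# Chapter 5. Conclusion and Open Questions

At $n^2/4$ merges, pseudorandomness guarantees BPE asymptotically a fraction $2-2/\sqrt e$ of the optimum, and no more. The near-optimality predicted in [1] therefore needs more than uniform statistics. With random ties, it fails on uniform strings of length between $\omega(n^2)$ and $cn^2\ln n$. On very long strings, it fails for almost every distribution with $p_1/p_n\le1+1/n$.

Three questions remain.

1. **Is $n^2\ln n$ the true threshold?** We expect that the exponential growth allowed in Lemma 2.5 really occurs, and that it splits the alphabet once $\lambda/\ln n\to\infty$. We have not proved this.
2. **Does Theorem 2.1 hold with leftmost ties?** Block switching changes which pair occurs first. For that rule we obtain the ratio only after adding the prefix of Corollary 2.7.
3. **What is the worst-case ratio on pseudorandom strings beyond $n^2/4$ merges?** There the optimal merges also interfere, and Lemma 1.3 no longer gives the optimum.

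# Appendix A. Concentration Estimates

We use Chernoff bounds and the following two inequalities.

- **McDiarmid [14].** Suppose a function of $N$ independent variables changes by at most $\beta$ when one variable changes. Then it deviates from its mean by at least $u$ with probability at most $2\exp(-2u^2/(N\beta^2))$.
- **Freedman [15].** Suppose a martingale has increments bounded by $\beta$. The probability that at some time it has moved by at least $u$, while its predictable variance is at most $v$, is at most $2\exp(-u^2/(2v+2\beta u))$.

*Proof of Lemma 1.2.* Each fraction in (P1) has the required mean up to $o(1)$, and one letter changes its count by at most $k+1$. A deviation of $\varepsilon L$ thus has probability at most $2\exp(-2\varepsilon^2L/(k+1)^2)$. There are $2^{kn^2}=e^{o(L)}$ choices of the sets, so a union bound applies.

For (P2), let $N_w$ count the occurrences of a word $w$ of length three. Separating overlapping from disjoint pairs of occurrences gives $\mathbb E\sum_wN_w^2\le5L+2L^2/n^3$ for large $n$. By Cauchy–Schwarz, the total count of the $n^2$ most frequent words has expectation at most $n\sqrt{5L+2L^2/n^3}=o(L)$. Apply Markov's inequality. ∎

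*Proof of Lemma 2.2.*

*Property 1.* Split the occurrences of a pair by the parity of their starting position. Each part is binomial with mean at most $\lambda/2$. So the count exceeds $K$ with probability at most $2(e\lambda/K)^{K/2}\le n^{-3}$.

*Property 2.* An exceptional pair containing $z$, other than $(z,z)$, comes from a word $zzy$, $zyy$, $yyz$ or $yzz$. Such a word starts at a given position with probability at most $4/n^2$. Splitting the positions modulo 3, a Chernoff bound shows that there are at most $\ln^2n$ such occurrences, with probability $1-o(1/n)$.

*Property 3.* The estimate for $Q_0(x)$ is a Chernoff bound. Reveal $S$ from left to right. The successors of the occurrences of $x$ form an initial segment, of length $\lambda n+\tilde O(\sqrt n)$, of an i.i.d. uniform sequence.

Among the first $\lfloor\lambda n\rfloor$ terms of that sequence, count the letters appearing exactly $k$ times. By Poisson approximation of the binomial, the mean is $nf_0(k)+\tilde O(1)$. By McDiarmid's inequality, the deviation is $\tilde O(\sqrt n)$ with probability $1-O(n^{-2})$. Correcting the length and discarding exceptional pairs changes the count by $\tilde O(\sqrt n)$. Reversing $S$ gives the claim for $C_0$.

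*Property 4.* The expected number of violations is at most $n^3(L/n^3)^4=\lambda^4/n=o(1)$.

Union bounds over pairs, letters and $k\le K$ complete the proof. ∎
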